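# Interior Point Methods with short Krylov solves: dimension-free complexity below the first-order rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior point method (IPM) can often stop its Conjugate Gradient (CG) solver very early, and may then outperform first-order methods. This paper proves a worst-case advantage of this kind. For a bound-constrained quadratic program with Hessian $I+K^TK$ and $\tau=\operatorname{tr}(K^TK)$, a weighted proximal IPM needs $\tilde O(\tau^{1/4})$ Newton systems, whatever the dimension, and CG stops after $\tilde O(\tau^{1/6})$ iterations on each. The method stores a fixed number of vectors and uses $\tilde O(\tau^{5/12})$ matrix-vector products. Projected gradient methods with any preset momentum need $\Omega(\tau^{1/2})$. More generally, the exponent $1/2$ is improved under every polynomial rate of spectral decay. With a randomized preconditioner that stores no dense basis, the total falls to $\tilde O(\tau^{1/3})$, which is optimal even for a single unconstrained linear system. For linear programs and accuracy $\varepsilon$, the corresponding bounds are $\varepsilon^{-1/2}$ Newton systems and $\varepsilon^{-5/6}$ or $\varepsilon^{-2/3}$ products.

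**Keywords**: Quadratic Programming, Interior Point Methods, Conjugate Gradient, Stopping criterion, Matrix-vector complexity.

## 1 Introduction

Many large optimization problems involve a matrix that can be applied quickly but not stored. They are usually solved by a first-order method, or by an Interior Point Method (IPM) with a Krylov solver. On a bound-constrained quadratic program with condition number $\kappa$, the accelerated projected gradient method needs $\tilde O(\sqrt\kappa)$ matrix-vector products [20]. Without the bounds, the Conjugate Gradient method (CG) does polynomially better when the spectrum decays [3, 25]. One hopes that an IPM carries this advantage over to the constrained problem. The usual analysis does not show it, because it multiplies the cost of a solve by at least $\sqrt n$ outer iterations [8, 12], or by the square root of the rank [16].

Zanetti and Gondzio [27] observed that most of each solve is unnecessary. They stop the Krylov solver according to IPM indicators, among them the largest relative change $M$ of the variables and slacks, and report large savings in tomography, compressed sensing and optimal control. Their complexity argument is conditional on a bound $M=O(n^q)$ with $q\ge3$. They leave open whether Krylov iterates satisfy such a bound and how little accuracy an IPM needs. Behind these questions lies the premise of their work: that with cheap enough solves, an IPM can beat first-order methods.

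This paper proves that premise for a suitably weighted and regularized IPM. Let the Hessian be $I+K^TK$, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $K$, padded with zeros, and define
$$T_a=\min\Big\{T\ge2:\ \sum_j[\sigma_j-T]_+^2\le T^a\Big\}.$$
Thus $T_a\le\max\{2,\min(\sigma_1,\tau^{1/a})\}$, where $\tau=\operatorname{tr}(K^TK)$. There are three main bounds.

* The IPM needs $\tilde O(T_4)$ Newton systems.
* With unpreconditioned CG and a fixed number of stored vectors, it uses $\tilde O(\min_{j\ge1}\{jT_4+\sigma_j\})$ products. Up to logarithms, this is never worse than the first-order bound, and it is polynomially better under any polynomial decay.
* With a randomized preconditioner it uses $\tilde O(T_3)$ products. This is optimal under a trace bound and under slow polynomial decay.

For the simplest choice of weights, every intermediate CG iterate also satisfies $M<1$.

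Spectral decay has been exploited before by storing a low-rank model, for instance in Nyström-preconditioned IPMs [9] and in algorithms for matrix games [15]. A dense model of rank $j$ saves products, but it occupies $j$ vectors and costs order $nj$ operations per use. Active-set methods built on CG [11, 24] need little storage, but no dimension-free bound below $\sqrt\kappa$ appears to be known for their total work.

Several ingredients are borrowed. The outer iteration is a proximal method of multipliers [22] with a barrier, as in [21]. Variables and slacks are eliminated with the smoothing function of [7], leaving a dual problem like that of [17]. Hessian stability on Euclidean balls is used as in [4, 6]. The observation that proximal iterates have small second differences on average appears in recent work on variational inequalities [28]; see also [14]. The new ingredients are the choice of barrier weights from a splitting of $K$ and a second-difference estimate along the resulting barrier path. Together they let one parameter control the outer rate, the number of Newton steps and the spectrum seen by CG.

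Section 2 describes the IPM and Section 3 analyzes its outer iterations. Section 4 gives the stopping criterion and proves the main bounds. Section 5 applies them to several problem classes and compares them with lower bounds.

**Notation.** The vector of ones is $e$, the unit vectors are $e_j$, and $X=\operatorname{diag}(x)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $[\cdot]_+$ is the positive part. A *product* is a multiplication of a vector by $K$ or $K^T$. The symbol $\tilde O$ hides polylogarithmic factors in the dimensions, the spectral bounds, $1/\varepsilon$ and $1/\delta$, where $\delta$ is a failure probability. Arithmetic is exact.

## 2 Interior Point Method

Let $K\in\mathbb R^{m\times n}$ with $n\ge2$, and consider
$$\min_{x\ge0}\ f(x)=c^Tx+\tfrac12\|x\|^2+\tfrac12\|Kx-b\|^2.\tag{1}$$
After scaling, every strongly convex quadratic program over the orthant has this form. Equality constraints and linear programs are treated in Section 5.2. Put
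$$z=(x,y),\qquad q=(c,-b),\qquad J=\begin{bmatrix}0&-K^T\\K&0\end{bmatrix}.$$
The optimality conditions are
$$z+Jz+q=(s,0),\qquad XSe=0,\qquad (x,s)\ge0,\tag{2}$$
and their solution is denoted by $(z^*,s^*)$.

The method depends on a number $T\ge2$ and on weights $w>0$. The pair $(T,w)$ is *admissible* if there is a splitting $K=K_1+K_2$ with
$$\|K_2\|\le T,\qquad \|K_1e_j\|^2\le T^2w_j\ \ \forall j,\qquad W:=\sum_jw_j\le T^2.\tag{3}$$
Write $\theta=1/T$, $B=\theta K$, $B_i=\theta K_i$ and $L=1+\|B\|^2$.

Choose any $x^0\ge0$ and set $y^0=b-Kx^0$. Let $s^0_j=[\partial_jf(x^0)]_+$ if $x_j^0=0$, and $s_j^0=0$ otherwise. The initial residual is $R_0=\|\nabla f(x^0)-s^0\|$. It is assumed positive, since otherwise $x^0$ is optimal. Define
$$R_k=(1-\theta)^{k/2}R_0,\qquad r_k=\min\{k\theta,1\}R_k,\qquad \mu_k=Tr_k^2 .$$
The barrier is thus switched on gradually and then reduced geometrically. The *exact path* is given, for $k\ge1$, by
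$$z^k+Jz^k+q+(T-1)(z^k-z^{k-1})=(s^k,0),\qquad X^kS^ke=\mu_kw,\qquad (x^k,s^k)>0.\tag{4}$$

System (4) reduces to an unconstrained problem in $y$. Put
$$r=r_k,\qquad\omega_j=r\sqrt{w_j},\qquad(\bar x,\bar y)=(1-\theta)z^{k-1}-\theta q,\qquad u(y)=\bar x+B^Ty.$$
The first block of (4) reads $x-\theta s=u(y)$. Together with $x_j\theta s_j=\omega_j^2$, it gives
$$x_j(y)=\tfrac12\Big(u_j+\sqrt{u_j^2+4\omega_j^2}\Big).$$
The second block then reads $\nabla\psi(y)=0$, where
$$\psi(y)=\tfrac12\|y-\bar y\|^2+\sum_j\Big(\tfrac12x_j(y)^2+\omega_j^2\log x_j(y)\Big).\tag{5}$$
Indeed,
$$\nabla\psi(y)=y-\bar y+Bx(y),\qquad\nabla^2\psi(y)=I+BDB^T,\qquad D_{jj}=\frac{dx_j}{du_j}=\frac{x_j}{x_j+\theta s_j}\in(0,1).$$
Since $\psi$ is strongly convex, the exact path is well defined. The gradient of $\psi$ is the primal infeasibility in (4), scaled by $\theta$. Its Hessian is the matrix of the regularized normal equations. Because $x_j+\theta s_j\ge2\omega_j$,
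$$\Big|\frac{d\log D_{jj}}{du_j}\Big|=\frac{2\theta s_j}{(x_j+\theta s_j)^2}\le\frac1{\omega_j}.\tag{6}$$

## 3 Convergence of the outer iterations

Two facts are used repeatedly. The matrix $J$ is skew-symmetric. Also, for nonnegative scalars, the arithmetic-geometric mean inequality gives
$$(x-x')(s-s')\le\big(\sqrt{xs}-\sqrt{x's'}\big)^2.\tag{7}$$

Let $v^0=0$, $v^k=z^k-z^{k-1}$ and $a^k=v^k-(1-\theta)v^{k-1}$. The vector $a^k$ is the error made when $z^k$ is extrapolated from the two previous points. The next lemma shows that it is of size $r_k$ on average.

**Lemma 1.** *If $W\le T^2$, then for all $k,N\ge1$*
$$\|z^k-z^*\|\le3T^{3/2}R_k,\qquad\frac{\|a^k\|}{r_k}\le2T^{3/2},\qquad\sum_{k=1}^N\frac{\|a^k\|}{r_k}\le2N+2T(1+\log T).$$

*Proof.* The main step is the inequality
$$\|v^k\|^2+\|a^k\|^2\le(1-\theta)^2\|v^{k-1}\|^2+4R_k^2.\tag{8}$$

For $k=1$, equation (4) gives $Tv^1+Jv^1+(\nabla f(x^0)-s^0,0)=(s^1-s^0,0)$. Take the inner product with $\theta v^1$ and use (7) and $\theta\le1/2$:
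$$\|v^1\|^2\le\theta R_0\|v^1\|+r_1^2W\le R_1\|v^1\|/\sqrt2+R_1^2.$$
Hence $\|v^1\|\le\sqrt2R_1$. Since $a^1=v^1$, (8) follows.

For $k\ge2$, subtracting consecutive equations (4) gives $Ta^k+Jv^k=(s^k-s^{k-1},0)$. By (7),
$$(a^k)^Tv^k\le W(r_k-r_{k-1})^2.$$
With $m_k=\min\{k\theta,1\}$,
$$r_k-r_{k-1}=(m_k-m_{k-1})R_k-m_{k-1}(R_{k-1}-R_k).$$
This is the difference of two numbers in $[0,\theta R_k]$, because $(1-\theta)^{-1/2}\le1+\theta$. Therefore $(a^k)^Tv^k\le R_k^2$. The identity
$$2(a^k)^Tv^k=\|v^k\|^2+\|a^k\|^2-(1-\theta)^2\|v^{k-1}\|^2$$
now gives (8).

Put $V_k=\|v^k\|^2/R_k^2$ and $A_k=\|a^k\|^2/R_k^2$. Then (8) reads $V_k+A_k\le(1-\theta)V_{k-1}+4$. Induction gives $V_k+A_k\le4T$, which proves the second claim because $R_k\le Tr_k$.

Summation gives $\sum_{i\le k}A_i\le4k$, so $\sum_{i\le k}\sqrt{A_i}\le2k$ for every $k$. The numbers $R_k/r_k=\max\{T/k,1\}$ are nonincreasing. Summation by parts therefore yields
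$$\sum_{k\le N}\frac{\|a^k\|}{r_k}\le2\sum_{k\le N}\max\{T/k,1\}\le2N+2T(1+\log T).$$

Finally, subtract (2) from (4) and take the inner product with $z^k-z^*$:
$$\|z^k-z^*\|^2\le T\|v^k\|\,\|z^k-z^*\|+\mu_kW\le2T^{3/2}R_k\|z^k-z^*\|+T^3R_k^2.$$
This implies the first claim. ∎

The algorithm computes approximations $\tilde z^k=(\tilde x^k,\tilde y^k)$, starting from $\tilde z^{-1}=\tilde z^0=z^0$. From now on, $\psi$, $u(y)$ and $x(y)$ at iteration $k$ are formed with $\tilde z^{k-1}$ in place of $z^{k-1}$. The extrapolated point is
$$\hat y=\tilde y^{k-1}+(1-\theta)(\tilde y^{k-1}-\tilde y^{k-2}).\tag{9}$$
The superscript "ex" marks the same objects formed from the exact path. In particular, $\|y^k-\hat y^{\rm ex}\|\le\|a^k\|$.

**Lemma 2.** *Let $0<\zeta\le1$. Suppose that each iteration returns $\tilde x^k=x(\tilde y^k)$ with $\|\nabla\psi(\tilde y^k)\|\le\zeta\theta r_k/2$. Then*
$$\|\tilde z^k-z^k\|\le\zeta r_k,\qquad\|\hat y-\hat y^{\rm ex}\|\le4\zeta r_k,\qquad\|\arg\min\psi-\hat y\|\le\|a^k\|+5r_k.$$

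*Proof.* Put $E^k=\tilde z^k-z^k$, and let $\tilde s^k$ be the slack that goes with $\tilde x^k$. Then
$$E^k+\theta JE^k-(1-\theta)E^{k-1}=\big(\theta(\tilde s^k-s^k),\ \nabla\psi(\tilde y^k)\big).$$
Both points have the same complementarity products, so $(\tilde x^k-x^k)^T(\tilde s^k-s^k)\le0$ by (7). The inner product with $E^k$ gives
$$\|E^k\|\le(1-\theta)\|E^{k-1}\|+\zeta\theta r_k/2.$$
Since $r_{k-1}\le(1-\theta)^{-1/2}r_k$ and $(1-\theta)^{1/2}\le1-\theta/2$, the first claim follows by induction.

By (9), with $r_{-1}=0$,
$$\|\hat y-\hat y^{\rm ex}\|\le2\zeta r_{k-1}+(1-\theta)\zeta r_{k-2}\le4\zeta r_k.$$
The first estimate also applies when $\tilde y^k$ is replaced by the minimizer of $\psi$. The triangle inequality then gives the last claim. ∎

## 4 Stopping criterion

The extrapolated point is good on average, but it can be poor at a given iteration. As a safeguard, $\psi$ is minimized through the functions
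$$\psi_t(y)=\psi(y)+\tfrac{t-1}2\|y-\hat y\|^2,$$
with $t$ decreasing to $1$. The function $\psi_t$ is $t$-strongly convex, and its minimizer is denoted by $y(t)$.

Let $g=\nabla\psi_t(y)$ and $H=tI+BDB^T$. CG is applied to $Hd=-g$, starting from zero, and is stopped at the first iterate with
$$\|g+Hd\|^2\le-t\,g^Td.\tag{10}$$
The left side measures the infeasibility predicted after a full step, and the right side measures the progress that the direction offers. The test contains no tolerance and no spectral information.

> **Algorithm IPM-W.** Weighted proximal IPM with early stopping of CG
>
> **Input:** $x^0\ge0$, an admissible pair $(T,w)$, $\varepsilon\in(0,1)$, $\zeta\in(0,1]$.
>
> For $k=1,\dots,N=\lceil2T\log(4T^{3/2}/\varepsilon)\rceil$:
>
> 1. Set $r=r_k$, $y=\hat y$ and $t=\max\{1,4\|\nabla\psi(\hat y)\|/r\}$.
> 2. Set $\eta=r/(r+4\|y-\hat y\|)$ and replace $t$ by $\max\{1,t/(1+\eta)\}$.
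> 3. While $\|\nabla\psi_t(y)\|>t\zeta\theta r/2$:
>    * run CG until (10) holds;
>    * find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\psi_t(y+\alpha d)\le\psi_t(y)+\frac\alpha4g^Td$;
>    * replace $y$ by $y+\alpha d$.
> 4. If $t>1$, return to step 2. Otherwise set $\tilde z^k=(x(y),y)$.

One pass through steps 2 and 3 is called a *stage*. As in [27], $B^Td$ can be accumulated from the products that CG performs anyway, so the line search needs only vector operations.

### 4.1 Complexity analysis

The weights are chosen to make the Hessian stable on balls of radius $r$.

**Lemma 3.** *If $t\ge1$ and $\|y'-y\|\le r$, then $\nabla^2\psi_t(y')\preceq8\nabla^2\psi_t(y)$.*

*Proof.* Let $\mathcal E=\{j:|(B_2^T(y'-y))_j|>\omega_j\}$. Since $\|B_2\|\le1$, it follows that $\sum_{j\in\mathcal E}w_j\le1$. By (3), the columns of $B_1$ indexed by $\mathcal E$ have Frobenius norm at most $1$. The corresponding submatrix of $B$ therefore has spectral norm at most $2$, and it contributes at most $4I$ to $BD(y')B^T$.

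For $j\notin\mathcal E$, (3) gives $|u_j(y')-u_j(y)|\le2\omega_j$. By (6), $D_{jj}(y')\le\exp(2)D_{jj}(y)$. Hence
$$\nabla^2\psi_t(y')\preceq(t+4)I+\exp(2)\,BD(y)B^T\preceq8\nabla^2\psi_t(y).\qquad∎$$

**Lemma 4.** *Let $d^*=-H^{-1}g$ and $\|d\|_H^2=d^THd$, and let $d$ be an iterate of CG with any positive definite preconditioner.*

1. *If $d$ satisfies (10), then $\|d\|_H^2\ge\frac12\|d^*\|_H^2$.*
2. *Criterion (10) holds whenever $\|d-d^*\|_H^2\le\|d^*\|_H^2/(L+1)$.*
3. *For every $j\ge0$, unpreconditioned CG stops within $j+O\big((1+\sigma_{j+1}/T)\log(2L)\big)$ iterations.*

*Proof.* The Galerkin property gives $-g^Td=\|d\|_H^2$ and $\|d\|_H^2+\|d-d^*\|_H^2=\|d^*\|_H^2$. Since $tI\preceq H\preceq tLI$,
$$t\|d-d^*\|_H^2\le\|g+Hd\|^2\le tL\|d-d^*\|_H^2.$$
The first two claims follow.

For the third, use the argument of [3]. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H/t$. Since $0\preceq D\preceq I$, all but the first $j$ lie in $[1,1+\sigma_{j+1}^2/T^2]$. Multiply the Chebyshev residual polynomial of degree $i$ for this interval by $\prod_{l\le j}(1-\lambda/\lambda_l)$. The extra factor vanishes at the first $j$ eigenvalues and has modulus at most one at the others. After $j+i$ iterations the relative error in $\|\cdot\|_H$ is thus at most $2\exp(-2i/(1+\sigma_{j+1}/T))$. Now apply the second claim. ∎

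**Lemma 5.** *Consider one outer iteration, and let $\Delta=\|y(1)-\hat y\|$. It has $O\big((1+\Delta/r)\log(2+L\Delta/r)\big)$ stages, each with $O(\log(2LT/\zeta))$ Newton systems. The iterates of one stage are within distance $r$ of each other, and every CG iterate satisfies $\|d\|\le\sqrt2\,r$.*

*Proof.* On entering step 2, $\|\nabla\psi_t(y)\|\le tr/4$, by step 1 or step 3. The new value $t'$ satisfies $t'\le t\le(1+\eta)t'$, so
$$\|\nabla\psi_{t'}(y)\|\le\frac{tr}4+(t-t')\|y-\hat y\|\le t'\Big(\frac{(1+\eta)r}4+\eta\|y-\hat y\|\Big)=\frac{t'r}2.\tag{11}$$

*Number of stages.* Comparing the values of $\psi_t$ and $\psi$ at $y(t)$ and $y(1)$ shows that $\|y(t)-\hat y\|\le\Delta$. Thus $\|y-\hat y\|\le\Delta+r/4$ on entering step 2, and $\eta\ge r/(2r+4\Delta)$. The initial $t$ is at most $\max\{1,4L\Delta/r\}$. The bound on the number of stages follows.

*One stage.* Write $t$ for the new value. By (11), the gap $\psi_t(y)-\min\psi_t$ starts at no more than $tr^2/8$. The initial sublevel set therefore lies in the ball of radius $r/2$ about $y(t)$. By Lemma 3, any two Hessians on this set agree within a factor $8$.

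Let $y$ belong to this set, and let $d\ne0$ be a CG iterate at $y$. As long as $\psi_t(y+\alpha d)\le\psi_t(y)$, the segment stays in the set and
$$\psi_t(y+\alpha d)\le\psi_t(y)-(\alpha-4\alpha^2)\|d\|_H^2.\tag{12}$$
Apply (12) at the positive $\alpha$ where the function returns to the value $\psi_t(y)$. It shows that this $\alpha$ is at least $1/4$, so (12) holds at $\alpha=1/8$.

It follows that $\|d\|_H^2/16\le tr^2/8$, and hence $\|d\|\le\sqrt2r$. It also follows that the line search accepts some $\alpha\ge1/8$. By Lemma 4, each step decreases $\psi_t$ by at least $\|d^*\|_H^2/64$. The Hessian is at least $H/8$ between $y$ and $y(t)$, so the gap is at most $4\|d^*\|_H^2$. Each step thus multiplies the gap by at most $255/256$. Since $\|\nabla\psi_t(y)\|^2$ is at most $2tL$ times the gap, step 3 ends after $O(\log(2LT/\zeta))$ steps. ∎

**Remark 1.** The Newton direction associated with $d$ satisfies
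$$\frac{\Delta x_j}{x_j}=-\frac{\Delta s_j}{s_j}=\frac{(B^Td)_j}{x_j+\theta s_j}.$$
If $K_2=0$, Lemma 5 bounds this ratio in modulus by $1/\sqrt2$. For this method, the ratio condition of [27] therefore holds with $M<1$ at every CG iterate.

**Theorem 1.** *Let $(T,w)$ be admissible, $\zeta=1$ and $\ell=\log(2+T+\|K\|)$. Algorithm IPM-W returns $\tilde z^N$ with $\tilde x^N>0$ and $\|\tilde z^N-z^*\|\le\varepsilon R_0$. It uses*
$$O\big(T\ell^2\log(T/\varepsilon)\big)\ \text{Newton systems and}\ \ O\Big(\ell^3\log(T/\varepsilon)\min_{j\ge1}\{jT+\sigma_j\}\Big)\ \text{products}.$$
*It stores $O(n+m)$ numbers and performs $O(n+m)$ other operations per product.*

*Proof.* By Lemmas 1 and 2, $\|\tilde z^N-z^*\|\le4T^{3/2}R_N\le\varepsilon R_0$. Let $\Delta_k$ be the distance in Lemma 5 at iteration $k$. The same two lemmas give
$$\Delta_k/r_k\le2T^{3/2}+5,\qquad\sum_{k\le N}\Delta_k/r_k=O(N).$$
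By Lemma 5 there are $O(N\ell)$ stages and $O(N\ell^2)$ Newton systems. By Lemma 4 each system costs $O(\ell(j+\sigma_j/T))$ products, for every $j\ge1$. Each line search tries at most four values, and only a fixed number of vectors is kept. ∎

**Corollary 1.** *Suppose that positive numbers $d_j\ge\|Ke_j\|^2$ with $\sum_jd_j\le\tau$ are known, where $\tau\ge1$. Then (1) is solved deterministically with $\tilde O(\tau^{1/4})$ Newton systems and $\tilde O(\tau^{1/6})$ CG iterations per system, hence $\tilde O(\tau^{5/12})$ products. The hidden factors do not depend on $n$ or $m$.*

*Proof.* Take $K_2=0$, $T=2\tau^{1/4}$ and $w_j=d_j/T^2$. Use $\sigma_j\le\sqrt{\tau/j}$ with $j=\lceil\tau^{1/6}\rceil$. ∎

**Remark 2.** Upper bounds $x_j\le h_j$, with $h_j>0$, are handled by a second barrier term of the same weight. Inequality (7) is applied to both terms, so $w_j$ counts twice in $W$ and it suffices to replace $T$ by $\sqrt2T$. Now $x_j$ solves $x+\beta'(x)=u_j$, where $\beta(x)=-\omega_j^2\log(x(h_j-x))$, and the summand in (5) is an antiderivative of this root. One has $D_{jj}=1/(1+\beta'')$, and (6) still holds because $|\beta'''|\le2(\beta'')^{3/2}/\omega_j\le(1+\beta'')^2/\omega_j$.

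### 4.2 Choice of the weights

When $K$ has many small singular values, the trace is pessimistic and these values should be placed in $K_2$. Suitable weights can be found from products alone.

Let $C$ be a fixed matrix with $n$ columns, and draw $O(\log(n/\delta))$ independent random sign vectors $\xi$. With probability $1-\delta$, the root mean square of $(C^T\xi)_j$ lies between $0.9\|Ce_j\|$ and $1.1\|Ce_j\|$ for all $j$ [1]. Suppose that $C$ has the same column norms as $B_1$, and that $\chi_j$ approximates this root mean square within $1/(3\sqrt n)$. Setting $\sqrt{w_j}=(\chi_j+2/(3\sqrt n))/0.9$ gives
$$w_j\ge\|B_1e_j\|^2,\qquad w_j\ge\frac1{9n},\qquad\sqrt W\le\frac{1.1\|B_1\|_F+1}{0.9}.\tag{13}$$
In the rest of this section, $\nu=\lceil\log_2n\rceil$.

**Theorem 2.** *Without prior information on $K$, and with probability $1-\delta$, problem (1) can be solved to accuracy $\varepsilon R_0$ with $\tilde O(T_4)$ Newton systems, $\tilde O(\min_{j\ge1}\{jT_4+\sigma_j\})$ products and $O(n+m)$ storage.*

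*Proof.* For $T=4,8,16,\dots$ define
$$F=I-(I+\nu KK^T/T^2)^{-1},\qquad K_1=F^\nu K,\qquad K_2=K-K_1.$$
Compute weights as in (13), with failure probability $\delta/T$, and stop as soon as $W\le T^2$.

A singular value $\sigma>0$ of $K$ corresponds to the eigenvalue $\phi=\nu\sigma^2/(T^2+\nu\sigma^2)$ of $F$. The matching singular value of $K_2$ is
$$\sigma(1-\phi^\nu)\le\sigma\min\{1,\nu(1-\phi)\}\le\min\{\sigma,T^2/\sigma\}\le T.$$
The accepted pair is therefore admissible.

Suppose that $T':=T/(2\sqrt\nu)\ge T_4$. If $\sigma\le2T'$, then $\phi^\nu\le2^{-\nu}\le1/n$. If $\sigma>2T'$, then $\sigma\le2(\sigma-T')$. Hence
$$\|K_1\|_F^2\le T^2+4\sum_j[\sigma_j-T']_+^2\le T^2+4T'^4\le\tfrac5{16}T^4.$$
By (13), $\sqrt W\le0.69T+1.12\le T$. The search thus ends with $T\le4\sqrt\nu\,T_4$.

Applying $F^\nu$ takes $\nu$ solves with $I+\nu KK^T/T^2$. The error of each solve is at most its residual, and the errors add because $\|F\|\le1$. Residuals below $1/(3\nu\sqrt n(1+\|K\|))$ therefore suffice. The rough upper bound on $\|K\|$ needed here is obtained by estimating $\|K\|_F$ with sign vectors, with failure probability $\delta/2$. By the polynomial argument of Lemma 4, each solve takes $\tilde O(j+\sigma_j)$ CG iterations, for any $j\ge1$. There are $\tilde O(1)$ such solves, so Theorem 1 completes the proof. ∎

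### 4.3 A sampled preconditioner

The weights also serve as probabilities for column sampling, a classical device [23]. It turns out that a single sample preconditions all the Newton systems. The proof uses three known results.

* **Sparse embeddings** [10]. For $i\le n$ there is a random $n\times h$ matrix $\Omega$, with $h=O(i\log(i/\delta))$, whose rows are unit vectors with $O(\log(i/\delta))$ nonzeros. For each fixed $n\times i$ matrix $V$ with orthonormal columns, $\sigma_i(V^T\Omega)\ge1/2$ with probability $1-\delta$.
* **Subspace iteration** [13, Theorems 9.1 and 9.2]. Let $V$ hold the $i$ leading right singular vectors of $K$, and let $\Pi$ be the orthogonal projector onto the range of $Y=(KK^T)^\nu K\Omega$. If $V^T\Omega$ has rank $i$, then
$$\|(I-\Pi)K\|\le\big(1+\|\Omega\|^2/\sigma_i(V^T\Omega)^2\big)^{1/(4\nu+2)}\sigma_{i+1}.$$
* **Matrix Chernoff bound** [26]. Let $Z_l$ be independent random $m\times m$ matrices with $0\preceq Z_l\preceq\beta I$ and $\sum_l\mathbb EZ_l=I$. Then $\frac12I\preceq\sum_lZ_l\preceq\frac32I$, except with probability at most $2m\exp(-1/(12\beta))$.

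**Theorem 3.** *Suppose that a number $T_0\ge T_3$ is known. With probability $1-\delta$, Algorithm IPM-W with preconditioned CG solves (1) to accuracy $\varepsilon R_0$ using $\tilde O(T_0)$ products, including the set-up. It needs $\tilde O(n+m+T_0^2)$ storage and $\tilde O((n+m)T_0+T_0^4)$ other operations. If $\operatorname{tr}(K^TK)\le\tau$ and $\tau\ge1$, one may take $T_0=2\tau^{1/3}$.*

*Proof.* Each of the three random choices below is given failure probability $\delta/3$.

*The splitting.* Let $i=\lceil T_0\rceil$. The definition of $T_3$ gives $\sigma_{i+1}\le2T_0$. Take $\Omega$ and $\Pi$ as above, with $\Omega=I$ if $i\ge n$. Set $K_1=\Pi K$ and $T=4T_0+h$. Since $\|\Omega\|^2\le n$ and $\Pi$ has rank at most $h$,
$$\|K_2\|\le2\sigma_{i+1}\le T,\qquad\|K_1\|_F^2\le\sum_{j\le h}\sigma_j^2\le2hT_0^2+2T_0^3.$$
Thus $\|B_1\|_F^2\le T/8$.

The matrix $Y$ is never stored. Its Gram matrix $Y^TY$ is computed one column at a time, with $\tilde O(T)$ products in all. Afterwards $\Pi=Y(Y^TY)^\dagger Y^T$ can be applied with $O(\nu)$ products. Compute the weights (13) with $C=((Y^TY)^\dagger)^{1/2}Y^TB$. Because $T\ge8$, it follows that $W\le T$ and $L\le3T$. In particular, $(T,w)$ is admissible. Condition on these choices and set $\zeta=1/(63T\sqrt n)$.

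*Reference points.* The computed iterates will depend on the sample, so they are compared with points that do not. Fix $k$, write $r=r_k$, and let $y^{\rm ex}(t)$ minimize $\psi_t^{\rm ex}$, with $y^{\rm ex}(\infty)=\hat y^{\rm ex}$. For $t>t'\ge1$, strong convexity gives
$$\|y^{\rm ex}(t)-y^{\rm ex}(t')\|\le\frac{t-t'}{t'}\|y^{\rm ex}(t)-\hat y^{\rm ex}\|\le\Big(\frac1{t'}-\frac1t\Big)\|\nabla\psi^{\rm ex}(\hat y^{\rm ex})\|.$$
The last norm is at most $L\|a^k\|\le2LT^{3/2}r$. Hence there are $O(LT^{3/2}/\zeta)$ reference points such that the whole curve lies within distance $\zeta r$ of them. Each defines a diagonal matrix $\bar D$ through $u^{\rm ex}$. Over all $k\le N$, the number of these matrices is polynomial in $n$, $T$ and $\log(1/\varepsilon)$.

By Lemma 2, the computed and exact centres $(\bar x,\bar y)$ differ by at most $\zeta r$. Since $x_j$ is 1-Lipschitz in $u_j$, at every point
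$$\|\nabla\psi_t-\nabla\psi_t^{\rm ex}\|\le\big(\sqrt L+4(t-1)\big)\zeta r.$$
Hence $\|y(t)-y^{\rm ex}(t)\|\le4\sqrt L\zeta r$. A stage starts either at $\hat y$ or within $\zeta r$ of some $y(t)$. Its first point is therefore within $6\sqrt L\zeta r$ of a reference point. The two vectors $u$ differ by at most
$$7L\zeta r\le\frac r{3\sqrt n}\le\min_j\omega_j.$$
By (6), the matrix $D$ at the start of any stage is within a factor $\exp(1)$ of some $\bar D$. This holds whatever preconditioner has been used.

*The sample.* Draw independent indices $j_1,\dots,j_p$ with probabilities $w_j/W$, and define
$$P_t(D)=tI+\sum_{l=1}^p\frac{WD_{j_lj_l}}{p\,w_{j_l}}B_1e_{j_l}e_{j_l}^TB_1^T,\qquad G_t(D)=tI+B_1DB_1^T.$$
For a fixed $\bar D$, apply the Chernoff bound to
$$Z_l=\frac1pG_1(\bar D)^{-1/2}\Big(I+\frac{W\bar D_{j_lj_l}}{w_{j_l}}B_1e_{j_l}e_{j_l}^TB_1^T\Big)G_1(\bar D)^{-1/2},$$
with $\beta=(1+W)/p$. By a union bound, some $p=\tilde O(T)$ makes $P_1(\bar D)$ and $G_1(\bar D)$ agree within a factor $2$ for every $\bar D$. Adding $(t-1)I$ extends this to all $t\ge1$.

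In each stage use the preconditioner $P_t(D)$, with $D$ taken at the first point of the stage. Consider the chain
$$P_t(D),\quad P_t(\bar D),\quad G_t(\bar D),\quad G_t(D),\quad tI+BDB^T,\quad H,$$
where $H$ is any Newton matrix of the stage. Consecutive matrices agree within the factors $\exp(1)$, $2$, $\exp(1)$, $3$ and $8$. The factor $3$ follows from $\|B_2\|\le1$, and the factor $8$ from Lemmas 3 and 5. The preconditioned condition number is thus bounded by an absolute constant. By Lemma 4, CG stops after $O(\log T)$ iterations.

*The cost.* The Gram matrix of the sampled columns of $B_1$ is computed once, a column at a time, with $\tilde O(T)$ products. By the Woodbury identity, $P_t(D)^{-1}$ is applied with one multiplication by $B_1$, one by $B_1^T$ and one solve of order $p$. The small matrix is factorized once per stage, at cost $O(p^3)$. As in Theorem 1, there are $\tilde O(T)$ stages and Newton systems, since $\zeta$ enters Lemma 5 only through a logarithm. Finally, $T=\tilde O(T_0)$. ∎

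## 5 Results for problem classes

### 5.1 Problems with decaying spectrum

Suppose that $\sigma_j^2\le\kappa j^{-\gamma}$, with $\kappa\ge1$ and a fixed $\gamma>0$. If $\gamma<1$, then
$$\sum_j[\sigma_j-T]_+^2\le\sum_{j\le(\kappa/T^2)^{1/\gamma}}\kappa j^{-\gamma}\le\frac{T^2(\kappa/T^2)^{1/\gamma}}{1-\gamma},$$
so $T_a=O(\kappa^{1/(2+\gamma(a-2))})$ for $a=3,4$. If $\gamma\ge1$, the same sum gives $T_a=\tilde O(\kappa^{1/a})$. Moreover,
$$\min_j\{jT_4+\sigma_j\}=O\big(\kappa^{1/(\gamma+2)}T_4^{\gamma/(\gamma+2)}\big).$$
Table 1 collects the resulting bounds.

**Table 1.** Exponents of $\kappa$, up to logarithmic factors. The accelerated projected gradient method has exponent $1/2$ in every row.

| Decay | Newton systems (Theorem 2) | Products (Theorem 2) | Products (Theorem 3) | Lower bound on products (Section 5.3) |
|---|---|---|---|---|
| $0<\gamma<1$ | $\frac1{2\gamma+2}$ | $\frac{3\gamma+2}{2(\gamma+1)(\gamma+2)}$ | $\frac1{\gamma+2}$ | $\frac1{\gamma+2}$ |
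| $\gamma=1/2$ | $1/3$ | $7/15$ | $2/5$ | $2/5$ |
| $\gamma=1$, or trace $\le\kappa$ | $1/4$ | $5/12$ | $1/3$ | $1/3$ |
| $\gamma=2$ | $1/4$ | $3/8$ | $1/3$ | $1/4$ |
| $\gamma>1$ | $1/4$ | $\frac{\gamma+4}{4\gamma+8}$ | $1/3$ | $\frac1{\gamma+2}$ |

Every entry is smaller than $1/2$. The planar Radon transform has $\gamma=1/2$ [19], and the inverse Laplacian in two dimensions has $\gamma=2$. These operators underlie the tomography and control problems of [27]. For discretizations that inherit the decay, the bounds depend on the mesh only through $\kappa$ and logarithms. For a flat spectrum, as in compressed sensing, no gain is claimed.

### 5.2 Linear and quadratic programs

Consider the standard problem
$$\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,\tag{14}$$
where $Q=G^TG$ may be zero. Assume that the column norms of $A$ and $G$ are known.

**Corollary 2.** *Suppose that (14) has a primal-dual solution with $\|(x^*,y^*)\|\le\mathcal R$, for a known $\mathcal R$. Put*
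$$\Lambda=1+\frac{\|A\|_F\mathcal R}\varepsilon+\sqrt{\frac{\mathcal R\operatorname{tr}Q}\varepsilon}.$$
*Then a point with*
$$(x,s)\ge0,\qquad x^Ts=0,\qquad\|b-Ax\|\le\varepsilon,\qquad\|c+Qx-A^Ty-s\|\le\varepsilon$$
*can be found deterministically with $\tilde O(\Lambda^{1/2})$ Newton systems, $\tilde O(\Lambda^{5/6})$ multiplications by $A$, $G$ and their transposes, and a fixed number of stored vectors. With the randomized preconditioner of Theorem 3, $\tilde O(\Lambda^{2/3})$ multiplications suffice.*

*Proof.* Let $\rho=\varepsilon/(2\mathcal R)$. Apply the method, from $x^0=0$, to (1) with cost $c/\rho$, right-hand side $(b/\rho,0)$ and
$$K=\begin{bmatrix}A/\rho\\G/\sqrt\rho\end{bmatrix}.$$
Then $\|K\|_F\le2\Lambda$. Let $x_\rho$ be the solution and $y_\rho=(b-Ax_\rho)/\rho$. The vector $s_\rho=c+Qx_\rho+\rho x_\rho-A^Ty_\rho$ is nonnegative and complementary to $x_\rho$. By (7),
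$$0\ge(x_\rho-x^*)^T(s_\rho-s^*)\ge\rho x_\rho^T(x_\rho-x^*)+\rho y_\rho^T(y_\rho-y^*).$$
Hence $\|(x_\rho,y_\rho)\|\le\mathcal R$, and both residuals of $(x_\rho,y_\rho,s_\rho)$ are at most $\rho\mathcal R=\varepsilon/2$.

Since $\nabla f(x_\rho)\ge0$, one has $R_0\le\|\nabla f(0)-\nabla f(x_\rho)\|\le(1+\|K\|^2)\mathcal R$. Relative accuracy $(1+2\Lambda)^{-5}$ therefore gives $\tilde y$ with error at most $\mathcal R/(1+\|K\|)^3$. Put
$$u=K^T\tilde y-c/\rho,\qquad x=[u]_+,\qquad s=\rho[-u]_+,$$
and let $y$ be the first block of $\tilde y$. At the exact solution these formulas return $(x_\rho,y_\rho,s_\rho)$. Each residual is a Lipschitz function of $\tilde y$ with constant at most $\rho(1+\|K\|)^3$, so it changes by at most $\varepsilon/2$. Corollary 1 and Theorem 3 give the counts. ∎

For linear programs, the standard first-order bound without an error-bound constant is $O(\|A\|\mathcal R/\varepsilon)$; see, e.g., [18]. If Theorem 2 is used in the proof, that bound is always matched up to logarithms.

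### 5.3 Lower bounds

First, spectral decay does not help gradient methods with preset coefficients. Consider iterations of the form
$$x^{k+1}=\Big[\sum_{i\le k}\big(\alpha_{ki}x^i-\beta_{ki}\nabla f(x^i)\big)\Big]_+,\qquad\sum_i\alpha_{ki}=1,\qquad\sum_i\beta_{ki}>0.\tag{15}$$
The coefficients may depend on all of $K$, but not on $c$ or $x^0$. This class includes the projected gradient, heavy-ball and accelerated methods with any preset steps and restarts. The proof below adapts the standard polynomial argument; see [2].

**Proposition 1.** *Let $\kappa\ge1$, $n\ge8\kappa$, $K=\sqrt{\kappa/n}\,e^T$ and $b=0$. If (15) gives $\|x^N-x^*\|\le\frac12\|x^0-x^*\|$ for all $c$ and all $x^0\ge0$, then $N\ge\sqrt\kappa/5$.*

*Proof.* For $1\le j\le n$, let $\xi=e_1+\dots+e_j$ and $\lambda=1+\kappa j/n$. Choose $c$ so that $x^*=\Gamma\xi$ and $\nabla f(x^*)=\Gamma(e-\xi)$, and start from $x^0=x^*+\xi$. For large $\Gamma$, during the first $N$ iterations the projection leaves the first $j$ coordinates unchanged and sets the others to zero. Thus $x^N-x^*=\pi(\lambda)\xi$. Here $\pi$ is a polynomial of degree at most $N$, independent of $j$, with $\pi(0)=1$.

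It follows that $|\pi|\le1/2$ at the $n$ points $1+\kappa j/n$. Suppose that $N^2\le\kappa$, and let $\bar\pi$ be the maximum of $|\pi|$ on $[1,1+\kappa]$. Markov's inequality gives $\bar\pi\le1/2+2N^2\bar\pi/n$, so $\bar\pi\le2/3$. The extremal property of Chebyshev polynomials gives $1=\pi(0)\le\frac23\exp(2N/\sqrt\kappa)$. Hence $N\ge\sqrt\kappa/5$. ∎

These instances have rank one and belong to every class in Table 1. They satisfy $R_0\le(1+\kappa)\|x^0-x^*\|$, so Algorithm IPM-W halves the error with $\tilde O(\kappa^{1/4})$ products.

Second, Theorem 3 is optimal up to logarithms for $\gamma\le1$, among methods that access the Hessian by multiplication. The method of Theorem 3 is of this kind when $b=0$. Every vector it forms in $\mathbb R^m$ lies in the range of $K$ and can be represented by a preimage, so multiplications by $K^TK$ suffice.

Braverman et al. [5] prove that a randomized algorithm needs $\tilde\Omega(n)$ multiplications to solve, with probability $2/3$ and inverse polynomial accuracy, all positive definite systems $Q\xi=g$ of order $n$ and condition number $O(n^2)$. After scaling, for which $O(\log n)$ power iterations suffice, one may assume $I\preceq Q\preceq O(n^2)I$ and $\|g\|\le1$. Problem (1) with $K^TK=Q-I$, $b=0$ and $c=-g-Qe$ then has the solution $e+Q^{-1}g$. It has trace $O(n^3)$ and satisfies the decay condition with $\kappa=O(n^{2+\gamma})$. This gives the last column of Table 1.

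## 6 Conclusion

An IPM with short CG solves can retain the spectral advantage of CG in the presence of inequality constraints. Its number of Newton systems is governed by the spectrum rather than the dimension. With a fixed number of stored vectors, it improves on the first-order exponent under every polynomial decay. With a sampled preconditioner, and under a trace bound or slow decay, the whole constrained problem takes as few products as one linear system does in the worst case, up to logarithms.

These results concern Algorithm IPM-W. They do not establish convergence of the stagnation test of [27] in an unregularized IPM, and no numerical experiments are reported. The exponents $1/4$ and $5/12$ are not shown to be optimal, and a gap remains for $\gamma>1$. Finally, the bound for unpreconditioned CG relies on the removal of outlying eigenvalues, which rounding errors can delay. Theorem 3 does not use this effect, but a finite-precision analysis of either variant remains open.
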